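# Split Federated Learning with Concatenated Activations: The Exact Nonconvex Rate and the Cohort Overfitting Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL) with concatenated activations, one server-side model is trained for many consecutive iterations on the same cohort of $C$ clients. Yang and Liu bounded the nonconvex convergence rate of this framework up to an error that does not vanish. We remove that error and the assumption behind it. We then determine the worst-case rate under the best constant learning rate, up to universal constants, for every participation ratio $\rho$ and every division of noise and heterogeneity between the two sides. The rate contains a term caused by overfitting to the cohort: in the worst case, a heterogeneous cohort supports only about $\log C+1/(1-\rho)$ full-size gradient steps. We prove that this barrier applies to every method that moves in the span of concatenated gradients, however it selects cohorts and however many iterations it runs. Finally, when the client side has small curvature, processing the cohort in successive groups saves a factor of order $C/\log C$ in rounds with no extra communication.

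## 1 Introduction

Split federated learning (SFL) [2] cuts a model into two parts. Clients hold copies of the first layers and average them periodically, while a server runs the remaining layers. With concatenated activations [1], [3], the server keeps one copy of its part and updates it on a batch pooled from all participating clients. The deep layers therefore never drift apart, and one may expect their heterogeneity to be harmless.

The main theorem of Yang and Liu [1, Theorem 1] expresses this expectation. For $T$ rounds of $I$ iterations, batch size $B$ and participation ratio $\rho$, it bounds the mean squared gradient by

$$
\mathcal O\!\left(\frac{\Delta}{\sqrt{TI}}+\nu^2+\frac{N_s\sigma_{\max}^2}{B\sqrt{TI}}+\frac{N_c}{\rho\sqrt T}\Big(\frac{\sigma_{\max}^2}{B\sqrt I}+\sqrt I\,\kappa_{\max}^2\Big)\right).\tag{1}
$$

Here $\Delta$ is the initial gap, and $N_c,N_s$ count the layers on the two sides. The constants $\sigma_{\max}^2,\kappa_{\max}^2$ bound the noise and dissimilarity of a layer, and $\nu^2$ is an assumed bound on gradient inconsistency.

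The term $\nu^2$ prevents (1) from implying convergence. The theorem also requires a learning rate of order at most $\rho/I$, so it cannot show what the frequent server updates achieve. At larger learning rates a new difficulty appears: the server-side model adapts to the current cohort, whose gradient then ceases to represent the population. We call this *cohort overfitting*.

Our contributions are the following.

- We prove convergence without the inconsistency assumption and without bounded gradients. The bound covers learning rates up to a threshold independent of $I$ and $\rho$ (Theorem 1).
- We prove a lower bound for all methods that move in the span of concatenated gradients. Momentum, learning-rate schedules and client selection cannot remove cohort overfitting (Theorem 2).
- We determine the optimally tuned rate of the framework in all parameters (Theorem 3).
- We show that a staggered use of the activations can beat every method covered by Theorem 2 by a factor polynomial in the cohort size (Theorem 4).

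## 2 Related Works

**Table 1.** Nonconvex guarantees for SFL.

| Analysis | Participation | Conditions beyond smoothness and variance | Lower bound |
|---|---|---|---|
| Yang and Liu [1] | Partial | Dissimilarity, inconsistency, step $\mathcal O(\rho/I)$ | None |
| Han et al. [4] | Partial | Dissimilarity, step $\mathcal O(\rho/I)$ | None |
| Wei et al. [5] | Partial | Bounded gradient second moments | None |
| Zhao et al. [6] | Full | Bounded gradient second moments | None |
| This paper | Partial | Dissimilarity | Matching |

### 2.1 Federated Learning

Client-drift terms of order $T^{-2/3}$ are familiar from analyses of FedAvg [8], [9], and our argument for small learning rates follows them. Control variates remove the dissimilarity assumption [8], [10], but their bounds retain a term of order $1/T$ that does not improve with $I$ or $C$. Woodworth et al. [11] and Glasgow et al. [12] prove convex lower bounds for local SGD. We borrow their asymmetric quadratic for one client-side instance.

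### 2.2 Split Federated Learning

Han et al. [4] analyze SplitFedV1 and SplitFedV2. Dissimilarity enters their leading nonconvex term even under full participation. Wei et al. [5] treat communication failures, and Zhao et al. [6] treat changing cut layers. Both attribute drift to the client-side layers and bound it through gradient second moments. Liang et al. [7] study generalization to unseen records, which differs from the optimization question considered here.

### 2.3 Stability and Lower Bounds

Agarwal et al. [13] use stability to analyze repeated steps on one batch for convex losses, and [17] applies stability to nonconvex minibatch-prox. We combine the trajectory comparison of Hardt et al. [14] with a version of the second-moment argument of Feldman and Vondrák [15] for sampling without replacement. Lei [16] developed stability bounds for gradients.

Amir et al. [18] separate full-batch methods from SGD in nonsmooth convex learning. This is the closest precedent we know for Theorem 2. Our proof builds on the chain idea of Carmon et al. [19]. Two other instances use time-dependent noise as in [20] and rare large noise as in [21].

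### 2.4 Summary and Motivation

These works do not determine how long a cohort can be reused on a nonconvex objective. That question governs the server side of SFL and is our main subject. We also treat the client side, so that the resulting rate is complete.

## 3 Framework and Proposed Variant

### 3.1 Preliminaries

There are $K\ge2$ equally weighted clients with losses $F_k$. Write $F_S=|S|^{-1}\sum_{k\in S}F_k$ and $F=F_{[K]}$. A model $w=(x,y)$ has client-side part $x$ and server-side part $y$. We assume $F(w^0)-\inf F\le\Delta$.

### 3.2 Concatenated Activations

In round $t=0,\dots,T-1$, the server draws a fresh uniform cohort $S_t$ of $C$ clients. Each member starts from $x^t$ and uses minibatches of size $b=B/C$. For $0\le i<I$, let $g_k=(g_{k,c},g_{k,s})$ be a stochastic gradient of $F_k$ at $(x_k^{t,i},y^{t,i})$. The updates of [1] are

$$
x_k^{t,i+1}=x_k^{t,i}-\eta g_{k,c},\qquad y^{t,i+1}=y^{t,i}-\frac\eta C\sum_{k\in S_t}g_{k,s}.\tag{2}
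$$

Put $\bar w^{t,i}=(C^{-1}\sum_{k\in S_t}x_k^{t,i},\,y^{t,i})$. Aggregation sets $w^{t+1}=\bar w^{t,I}$. As in [6], we measure

$$
\mathcal E=\frac1{TI}\sum_{t<T}\sum_{i<I}\mathbb E\|\nabla F(\bar w^{t,i})\|^2 .
$$

This is the error obtained by stopping and aggregating at a uniformly random iteration.

### 3.3 Staggered Activations

Let $J$ divide both $C$ and $I$. The server draws $J$ independent uniform subsets of $[K]$, each of size $C/J$. It relabels their union by a uniform injection into $S_t$, obtaining groups $\mathcal G_1,\dots,\mathcal G_J\subseteq S_t$. The relabeling is distributed as the restriction of a uniform permutation of $[K]$, so the groups are again independent and uniform.

A round now has $J$ stages of $I/J$ iterations. In each iteration of stage $j$, every member of $\mathcal G_j$ supplies $J$ minibatches, giving $B$ activations in total. Let $g^i$ be their mean gradient at $(x^t,y^{t,i})$.

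The server applies $g_s^i$ immediately. Clients keep $x^t$ fixed and accumulate their gradients, and aggregation sets $x^{t+1}=x^t-\eta\sum_ig_c^i$. We define $\mathcal E$ through $\bar w^{t,i+1}=\bar w^{t,i}-\eta g^i$.

Total traffic and the number of aggregations are no larger than for (2), although individual client loads vary. The sequential order is related to SplitFedV2 [2] and sequential federated learning [23].

## 4 Theoretical Analysis

We first bound the error of (2). We then prove the barrier, derive the exact rate, and analyze the staggered variant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 4.1 Convergence with Concatenated Activations

**Assumption 1** (Smoothness). Each $\nabla F_k$ is $\gamma$-Lipschitz in $w$ and $\gamma_c$-Lipschitz in $x$, where $\gamma_c\le\gamma$.

**Assumption 2** (Bounded variance). Given the past, the stochastic gradients are independent and unbiased. Their two blocks have variances at most $\sigma_c^2/b$ and $\sigma_s^2/b$.

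**Assumption 3** (Bounded dissimilarity). For all $k$ and $w$, the two blocks of $\nabla F_k(w)-\nabla F(w)$ have norms at most $\kappa_c$ and $\kappa_s$.

The first three assumptions of [1] give these bounds with $\gamma_c=\gamma$, by summing over layers. For example, $\kappa_c^2\le N_c\kappa_{\max}^2$. The fourth assumption of [1] is not needed.

Set $\sigma^2=\sigma_c^2+\sigma_s^2$, $\kappa^2=\kappa_c^2+\kappa_s^2$, $\rho=C/K$, $q=1-\rho$, and

$$
A=\frac{\gamma\Delta}T,\qquad v=\frac{\sigma^2}{BI},\qquad s^2=\frac{q\kappa^2}C,\qquad u=\kappa_c+\frac{\sigma_c}{\sqrt{bI}} .
$$

Thus $v$ measures the noise of a round, $s^2$ the variance of cohort sampling, and $u$ the source of client drift. The learning rate enters through $h=\eta\gamma I$ and $h_c=\eta\gamma_cI$. Expressions with a zero parameter are read as limits.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\eta\le1/(2\gamma)$, and put $D=uh_ce^{h_c}$. Then (2) satisfies*

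$$
\mathcal E\lesssim\frac Ah+hv+s^2\min\{h,1\}+D^2+\mathbf 1_{\{qh>1/8\}}\min\Big\{q^2\kappa^2,\ e^{4h}\Big(\frac{\kappa^2}{C^2}+v+D^2\Big)\Big\}.\tag{3}
$$

*If $h\le1/16$, then also*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4A}h+12h(v+2s^2)+6h_c^2u^2.\tag{4}
$$

*Proof.* See Appendix A. ∎

Bound (4) uses the same criterion as (1) and covers every learning rate allowed there. It has no error floor, and the leading noise term loses its factor $1/\rho$. The leading dissimilarity coefficient is at most $(1-\rho)(N_c+N_s)\kappa_{\max}^2/C$, in place of $KN_c\kappa_{\max}^2/C$.

For unequal data sizes, give client $k$ weight $B_k/B$ in $F_S$, where $B_k$ is its batch size as in [1], and set $F=\mathbb EF_S$. The proof of (4) then applies with weighted averages and with $\sup_w\mathbb E\|\nabla F_S(w)-\nabla F(w)\|^2$ in place of $2s^2$.

### 4.2 A Barrier for Concatenated Methods

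A *concatenated method* selects a cohort $S_t$ of size $C$ in each of $T$ rounds, by any rule. It then evaluates $\nabla F_{S_t}$ at any finite number of points. Each query point, and the output, must lie in $w^0$ plus the linear span of all earlier answers.

For noiseless losses that depend only on $y$, this class contains (2). It also allows arbitrary schedules, momentum, norm clipping, and variance reduction built from concatenated gradients.

**Theorem 2.** *Let $1\le C<K$ and $H=1/q+\log C$. There is a noiseless instance, depending only on $y$ and satisfying Assumptions 1–3 with gap at most $\Delta$, on which every query point and output $w$ of every concatenated method satisfies*

$$
\|\nabla F(w)\|^2\gtrsim\min\Big\{q^2\kappa_s^2,\ \frac{\gamma\Delta}{TH}\Big\}.\tag{5}
$$

*Proof.* See Appendix B. ∎

The gradients of two cohorts can differ by as little as order $1/C$. The instance amplifies this difference through $\mathcal O(\log C)$ links of a chain, until the position of the model identifies the cohort. The next link is then available only to the absent clients.

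### 4.3 The Exact Rate

Let $\mathcal E^*(\eta)$ be the supremum of $\mathcal E$ for (2) over all instances, in all dimensions, that satisfy Assumptions 1–3 with $\gamma_c=\gamma$ and have gap at most $\Delta$.

**Theorem 3.** *For all $T,I\ge2$ and $2\le C\le K$, we have $\inf_{\eta>0}\mathcal E^*(\eta)\asymp\min\{\gamma\Delta,R\}$, where*

$$
\begin{aligned}
R={}&\underbrace{\frac AI+\sqrt{Av}}_{\text{centralized SGD}}+\underbrace{\min\{s\sqrt A,\ s^2\}}_{\text{cohort sampling}}+\underbrace{(Au)^{2/3}+\frac A{\log(2+A/u^2)}}_{\text{client drift}}\\
&+\underbrace{\min\Big\{q^2\kappa_s^2,\ \frac A{1/q+\log(2+\min\{C,A/v\})}\Big\}}_{\text{cohort overfitting}} .
\end{aligned}\tag{6}
$$

*Proof.* See Appendix C. ∎

Three conclusions follow. First, server-side dissimilarity causes no drift, and under full participation it does not affect the rate at all.

Second, it does affect the rate when $\rho<1$, so the dependence on depth in (1) needs correction. Spread the quadratic of Lemma 6(c) evenly over the $N_s$ server-side layers. Then $\nu$, $\sigma$ and the gap are zero. For $1/T\le h\le1$, the left side of (4) is nevertheless $\gtrsim hqN_s\kappa_{\max}^2/C$. Hence (1) cannot hold with a constant independent of $N_s$. The discrepancy arises in [1, Lemma 1], whose variance bound omits the cohort sampling error.

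Third, plain concatenated SGD is optimal among concatenated methods over a range of accuracies. Suppose $\sigma=\kappa_c=0$, $I\ge H$, and $Ms\le\varepsilon\le q\kappa_s/M$ for a large universal constant $M$. By (6), $\mathcal O(1+\gamma\Delta/(H\varepsilon^2))$ rounds give error $\varepsilon^2$. By (5), every concatenated method needs this order of rounds.

### 4.4 Convergence with Staggered Activations

**Theorem 4.** *Under Assumptions 1–3, the staggered method with a suitable constant learning rate satisfies*

$$
\mathcal E\lesssim\frac{\gamma\Delta}{TJ}+\frac{\gamma_c\Delta}T+\sqrt{\frac{\gamma\Delta}T\Big(\frac{\sigma^2}{BI}+\frac{\kappa^2}C\Big)} .\tag{7}
$$

*Proof.* See Appendix D. ∎

For example, take $\rho\le1/2$, $\sigma=\kappa_c=0$, $\kappa_s=M\varepsilon$, $J=I=C$ and $\gamma_c\le\gamma/C$. The instance of Theorem 2 belongs to this class, so every concatenated method needs $\Omega(\gamma\Delta/(\varepsilon^2\log C))$ rounds. The staggered method needs only $\mathcal O(1+\gamma\Delta/(C\varepsilon^2))$.

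## 5 Conclusion

We determined the nonconvex rate of SFL with concatenated activations. Concatenation eliminates server-side drift, but under partial participation it is limited by cohort overfitting. Changing the server optimizer within the span class cannot remove this limit, whereas changing the order of the activations can.

**Limitations:** Like (1), our results concern fixed losses and do not cover the cohort-dependent logit adjustments of SCALA. Theorem 2 excludes coordinate-wise preconditioning and per-client control variates. Theorem 3 concerns constant learning rates and equal client weights. The hard instances are abstract functions, some of very high dimension. Two of them use noise laws that depend discontinuously on the model, as Assumption 2 permits.

## Appendix A: Proof of Theorem 1

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. All such norms below are finite by induction on the iterations. We use the discrete Gronwall inequality: if $a_i\le\alpha+\lambda\sum_{j<i}a_j$ for all $i\le I$, then $a_i\le\alpha e^{\lambda i}$.

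The cohort bias is $d_S=\nabla F_S-\nabla F$. It vanishes if $q=0$ and otherwise equals $q(\nabla F_S-\nabla F_{[K]\setminus S})$. Thus it is $2q\gamma$-Lipschitz and has norm at most $2q\kappa$. At a fixed point $w$, it has mean zero and

$$
\mathbb E\|d_S(w)\|^2\le\frac{K-C}{C(K-1)}\kappa^2\le2s^2 .
$$

Fix a round and omit its index. Averaging (2) gives

$$
\bar w^{i+1}=\bar w^i-\eta\big(\nabla F_S(\bar w^i)+r^i+n^i\big).\tag{8}
$$

Here $r^i=C^{-1}\sum_{k\in S}[\nabla F_k(x_k^i,y^i)-\nabla F_k(\bar w^i)]$. Given $S$ and $\bar w^0$, the $n^i$ are martingale differences with $\mathbb E\|n^i\|^2\le\sigma^2/B=Iv$.

**Lemma 1.** *For all $i<I$, $\|r^i\|_{L^2}\le D$.*

*Proof.* Let $a_i^2=\mathbb E\,C^{-1}\sum_{k\in S}\|x_k^i-\bar x^i\|^2$. Subtract the common vector $\nabla_xF(\bar w^j)$ from the stochastic gradient of client $k$ at step $j$. What remains is its noise plus a vector of norm at most $\kappa_c+\gamma_c\|x_k^j-\bar x^j\|$. Centering across clients removes common vectors and does not increase the mean square. Hence

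$$
a_i\le\eta i\kappa_c+\eta\sigma_c\sqrt{i/b}+\eta\gamma_c\sum_{j<i}a_j .
$$

Gronwall gives $a_i\le\eta Iue^{h_c}$, and smoothness gives $\|r^i\|_{L^2}\le\gamma_ca_i$. ∎

**Lemma 2.** *Consider any recursion (8) with noise as above and $\|r^i\|_{L^2}\le D$. Suppose $S$ is independent of $\bar w^0$, and $d_S(w)$ has mean zero and second moment at most $\varsigma^2$ for each fixed $w$. Put $G=\|\nabla F(\bar w^0)\|_{L^2}$ and $Z=\gamma\max_{i\le I}\|\bar w^i-\bar w^0\|_{L^2}$. If $h\le1/16$, then*

$$
Z^2\le5h^2(G^2+\varsigma^2+v+D^2),\tag{9}
$$

$$
\mathbb EF(\bar w^I)-\mathbb EF(\bar w^0)\le\eta I\big(-\tfrac14G^2+3h(\varsigma^2+v)+\tfrac54D^2\big).\tag{10}
$$

*Proof.* The direction in (8) equals $\nabla F(\bar w^0)+d_S(\bar w^0)+n^i$ plus a remainder of $L^2$ norm at most $Z+D$. Therefore $Z\le h(G+\varsigma+\sqrt v+Z+D)$, which gives (9).

The terms $d_S(\bar w^0)$ and $n^i$ have mean zero given $\bar w^0$. By smoothness, the left side of (10) is at most

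$$
\eta I\Big(-G^2+G(Z+D)+\frac{Z^2}{2h}\Big)\le\eta I\Big(-\frac{G^2}2+D^2+\Big(1+\frac1{2h}\Big)Z^2\Big).
$$

Insert (9) and use $5h^2+5h/2\le3h\le1/4$. ∎

The next lemma controls the bias at a point that depends on the cohort.

**Lemma 3.** *Let $C<K$. Suppose deterministic points $z_S$ satisfy $\|z_S-z_{S'}\|\le\beta$ whenever $S$ and $S'$ differ by one exchange of clients. Then $\|d_S(z_S)\|_{L^2}\le3s+2\gamma\beta$.*

*Proof.* Let $m=\min\{C,K-C\}$, so that $qC\le m\le2qC$. Given $S$, choose uniformly distinct members $k_1,\dots,k_m$ and distinct nonmembers $l_1,\dots,l_m$. Put $X=\sum_j(\nabla F_{k_j}-\nabla F_{l_j})(z_S)$. Then $\mathbb E[X\mid S]=(m/q)d_S(z_S)$, so $\|d_S(z_S)\|_{L^2}\le\|X\|_{L^2}/C$.

Take independent uniform signs $\xi_j$, and form $S_\xi$ by exchanging $k_j$ and $l_j$ whenever $\xi_j=-1$. These exchanges preserve the joint law of the cohort and the pairs. Hence $X$ has the law of

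$$
\sum_j\xi_jV_j(\xi),\qquad V_j(\xi)=(\nabla F_{k_j}-\nabla F_{l_j})(z_{S_\xi}).
$$

Condition on everything except the signs. Let $\partial_l$ denote half the difference between the values at $\xi_l=1$ and $\xi_l=-1$. Then $\|V_j\|\le2\kappa$ and $\|\partial_lV_j\|\le\gamma\beta$.

Write $V_j=\bar V_j+\xi_j\partial_jV_j$, where $\bar V_j$ is the average over $\xi_j$. For $j\ne l$, averaging over $\xi_j$ and $\xi_l$ gives

$$
\mathbb E\,\xi_j\xi_l\langle\bar V_j,\bar V_l\rangle=\mathbb E\langle\partial_l\bar V_j,\partial_j\bar V_l\rangle\le\gamma^2\beta^2 .
$$

Consequently $\|X\|_{L^2}\le(4m\kappa^2+m^2\gamma^2\beta^2)^{1/2}+m\gamma\beta$. Divide by $C$ and use $m\le\min\{C,2qC\}$. ∎

**The case $h\le1/16$.** Sum (10) over rounds with $\varsigma^2=2s^2$. Since $5D^2\le6h_c^2u^2$, this proves (4). Combining it with (9) and $\mathbb E\|\nabla F(\bar w^i)\|^2\le2G^2+2Z^2$ proves (3).

**The case $h>1/16$.** Let $\bar g^i=\nabla F_S(\bar w^i)+r^i$. Smoothness and the polarization identity give

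$$
\mathbb EF(\bar w^{i+1})\le\mathbb EF(\bar w^i)-\frac\eta2\mathbb E\Big[\|\nabla F(\bar w^i)\|^2+(1-\eta\gamma)\|\bar g^i\|^2-\|d_S(\bar w^i)+r^i\|^2-hv\Big].
$$

Let $\Gamma$ and $\mathcal B$ be the averages of $\mathbb E\|\bar g^i\|^2$ and $\mathbb E\|d_S(\bar w^i)\|^2$ over all rounds and iterations. Summation yields

$$
\mathcal E+\Gamma/2\le2A/h+hv+2D^2+2\mathcal B.\tag{11}
$$

Suppose first that $qh\le1/8$. By (8), the average of $\mathbb E\|\bar w^i-\bar w^0\|^2$ is at most $2\eta^2I^2(\Gamma+v)$. The Lipschitz bound on $d_S$ then gives

$$
2\mathcal B\le8s^2+32q^2h^2(\Gamma+v)\le8s^2+\Gamma/2+4hv .
$$

Together with (11), this proves (3).

Suppose now that $qh>1/8$. Let $z_S^i$ be the iterates of exact gradient descent on $F_S$ from $\bar w^0$, with learning rate $\eta$. One exchange of clients changes $\nabla F_S$ by at most $2\kappa/C$. Gronwall and Lemma 1 give

$$
\gamma\|z_S^i-z_{S'}^i\|\le2he^h\kappa/C,\qquad\gamma\|\bar w^i-z_S^i\|_{L^2}\le he^h(D+\sqrt v).
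$$

Apply Lemma 3 conditionally on $\bar w^0$ to obtain

$$
\|d_S(\bar w^i)\|_{L^2}\le3s+4he^h(\kappa/C+D+\sqrt v).
$$

This norm is also at most $2q\kappa$. Inserting both bounds into (11) and using $he^h\le e^{2h}$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

We construct a normalized instance $\hat F_k$ with a universal smoothness bound $L_0\ge2$, started at zero. We then set

$$
F_k(w)=\frac{\lambda^2L_0}\gamma\,\hat F_k\Big(\frac{\gamma w}{L_0\lambda}\Big).\tag{12}
$$

The result is $\gamma$-smooth. Gradients and dissimilarity are multiplied by $\lambda$, and the gap is multiplied by $\lambda^2L_0/\gamma$.

**Links.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\psi(\theta)=1-\chi(12\theta/\pi-2)$. It equals $1$ for $\theta\le\pi/4$ and $0$ for $\theta\ge\pi/3$.

A *level* is a Euclidean space with a unit axis $a$ and a scale $\ell\ge1$. For $y\ne0$ in a level, let $\hat y=y/\|y\|$, and let $\theta(y)$ be its angle with $a$. Define

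$$
\Psi(y)=\chi(\|y\|)\psi(\theta(y)),\qquad \Pi(y)=\hat y\int_0^{\|y\|}(1-\chi(t-2))\,dt,\qquad Q(y)=(\|y\|-2)_+^2,
$$

with value zero at the origin. The map $\Pi$ is the identity for $\|y\|\le3$ and has norm at most $4$.

Consecutive levels, with variables $y,y'$, axes $a,a'$ and scales $\ell,\ell'$, are joined by the term

$$
\ell'L_P(y/\ell,\,y'/\ell'),\qquad L_P(y,y')=-\Psi(y)\big(5+\langle P(y),\Pi(y')\rangle\big).\tag{13}
$$

Every map $P$ used below depends only on $\hat y$, satisfies $\|P-a'\|\le1/10$, and is constant on $\{\theta>\pi/6\}$. In particular, $0<5+\langle P,\Pi\rangle<10$.

**The chain.** Let $n=1+\lceil2\log_2C\rceil$. There are $T$ blocks, each with levels

$$
E_0=\mathbb R,\qquad E_1=\mathbb R\oplus\mathbb R^K,\qquad E_{j+1}=\mathbb R\oplus E_j^{\otimes1600}\quad(1\le j<n).
$$

One final copy of $E_0$ follows the last block. Each axis is the first coordinate vector. The scales are $\ell_0=1/q$ and $\ell_j=\max\{1,2^{j-n}/q\}$ for $j\ge1$. Thus $\ell'\le2\ell$ along every link, and the scales in a block sum to at most $n+3/q$.

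The loss $\hat F_k$ is the sum of $\ell Q(y/\ell)$ over all levels and the following links.

1. The first level of the chain receives the term $-\ell_0(5+\Pi(y/\ell_0))$. This is (13) with $\Psi\equiv1$ and $P\equiv1$.
2. The *seed* from $E_0$ to $E_1$ uses $P\equiv(1,\mathbf e_k/10)$.
3. For $1\le j<n$, the *amplifier* from $E_j$ to $E_{j+1}$ uses
$$
P(y)=a'+\psi(2\theta(y))\big(U(\hat y)-a'\big),\qquad U(p)=\tfrac1{20}\big(\sqrt{399},\,p^{\otimes1600}\big).
$$
4. The *gate* from $E_n$ to the next $E_0$ uses $P\equiv1$ and is multiplied by a factor $\mu_k(y)$ defined below.

For a cohort $S$, let $p_1(S)$ be the normalization of $(1,\mathbf 1_S/(10C))$, and put $p_{j+1}(S)=U(p_j(S))$. These are unit vectors at angle less than $\pi/8$ from their axes.

For $S\ne S'$, put $\delta_j=1-\langle p_j(S),p_j(S')\rangle\in[0,1]$. Then

$$
\delta_1\ge\frac1{101C^2},\qquad\delta_{j+1}=\frac{1-(1-\delta_j)^{1600}}{400}\ge\min\Big\{2\delta_j,\frac1{800}\Big\}.
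$$

Hence $\|p_n(S)-p_n(S')\|\ge1/20$. The bumps $\beta_S(y)=1-\chi(100\|\hat y-p_n(S)\|)$ therefore have disjoint supports on the unit sphere. Define

$$
\mu_k(y)=1+\sum_{|S|=C}\Big(\frac{\mathbf 1_{\{k\notin S\}}}q-1\Big)\beta_S(y).
$$

The average of $\mu_k$ over all $K$ clients is identically $1$. For $k\in S$, the factor $\mu_k$ vanishes near the positive ray through $p_n(S)$.

**Parameters.** On $\|y\|\ge1$, the maps $\hat y$, $\Psi$, $P$ and $q\mu_k$ are bounded together with their first two derivatives, independently of dimension. The same holds for $\Pi$ everywhere, and $\nabla Q$ is $2$-Lipschitz.

Since $1\le\ell'\le2\ell$, seeds and amplifiers have gradients and Hessians of norm $\mathcal O(1)$. Both levels of a gate have scale $1/q$, so its gradient is $\mathcal O(1/q)$ and its Hessian is $\mathcal O(1)$. Each level meets at most two links, so $\hat F_k$ is $\mathcal O(1)$-smooth.

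Each link of the average $\hat F$ takes values in $[-10\ell',0]$. Its gap is therefore $\mathcal O(TH)$.

It remains to control the dissimilarity, because many seeds and gates could be active at one point. We keep only the client-dependent terms near the end of the explored part of the chain. Let $\Xi_{k,t}$ be the seed and gate of block $t$ in $\hat F_k$, minus their averages over clients. Let $z_t$ be the variable of the $t$-th copy of $E_0$, for $0\le t\le T$, and put

$$
\Theta_t=1-\chi\big(4q\|(z_{t+1},\dots,z_T)\|\big).
$$

Our final losses are

$$
\hat F+\sum_{t<T}\chi(2q|z_t|)\,\Theta_t\,\Xi_{k,t}\,,
$$

which we again call $\hat F_k$, subject to one adjustment. The gate must stay client-dependent even when $z_t$ is small. We therefore use one cutoff for each of the two links, as follows.

List the source levels of all seeds and gates in chain order, with variables $\zeta_1,\dots,\zeta_{2T}$. All have scale $1/q$. Let $\Xi_k^{(j)}$ be the link of client $k$ leaving $\zeta_j$, minus its average over clients. The definition used from now on is

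$$
\hat F_k=\hat F+\sum_{j=1}^{2T}\Omega_j\,\Xi_k^{(j)},\qquad\Omega_j=1-\chi\big(4q\|(\zeta_{j+2},\dots,\zeta_{2T})\|\big),\tag{14}
$$

where an empty vector has norm zero.

The average of (14) is still $\hat F$. On the support of the $j$-th summand we have $q\|\zeta_j\|\ge1$ and $q\|\zeta_l\|\le1/2$ for all $l\ge j+2$. So at most two summands are active near any point.

The value, gradient and Hessian of $\Xi_k^{(j)}$ are $\mathcal O(q^{-2})$, $\mathcal O(q^{-1})$ and $\mathcal O(1)$. Those of $\Omega_j$ are $\mathcal O(1)$, $\mathcal O(q)$ and $\mathcal O(q^2)$. Hence (14) is $\mathcal O(1)$-smooth and has dissimilarity $\mathcal O(1/q)$.

**Lemma 4.** *During $T$ rounds of a concatenated method, the variable of the final level remains zero.*

*Proof.* Number the blocks from $0$. Let $\mathcal V_t(S)$ be the sum of all blocks before $t$, the level $E_0$ of block $t$, and the lines $\mathbb Rp_j(S)$, $1\le j\le n$, in block $t$. We claim that $\nabla\hat F_S$ maps $\mathcal V_t(S)$ into itself.

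Near this subspace, the cutoffs $\Omega_j$ of the seed and gate of block $t$ equal $1$. The cutoffs of earlier links have gradients that are radial in each level, as do the terms involving $Q$. Links leaving earlier blocks involve only levels contained in $\mathcal V_t(S)$. Links leaving later blocks vanish nearby, since $\Psi$ vanishes near zero.

It remains to examine the links leaving the levels of block $t$. The cohort average of the seed has $P$ constant and parallel to $p_1(S)$. Since $\Pi$ is radial, its gradient in $E_1$ lies in $\mathbb Rp_1(S)$.

Consider an amplifier at $y=\alpha p_j(S)$ and $y'\in\mathbb Rp_{j+1}(S)$. If $\alpha\le0$, it vanishes nearby. If $\alpha>0$, then locally $\Psi$ is radial and $P=U(\hat y)$ has unit norm. Its Jacobian therefore satisfies $(\mathrm DP)^\top P=0$. As $\Pi(y'/\ell')$ is parallel to $P$, both partial gradients lie on the required lines.

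Finally, for $k\in S$ the gate vanishes near the entire line $\mathbb Rp_n(S)$. This proves the claim.

We have $\mathcal V_t(S)\subseteq\mathcal V_{t+1}(S')$ for all $S,S'$. By induction, all queries and answers through round $t$ lie in $\mathcal V_t(S_t)$. The final level is orthogonal to $\mathcal V_{T-1}(S_{T-1})$. ∎

**Lemma 5.** *If the variable of the final level is zero, then $\|\nabla\hat F\|\ge1/2$.*

*Proof.* Divide each variable by its scale, and take the first level whose rescaled variable $y$ has $\Psi(y)<1$. Such a level exists by hypothesis. Its incoming link has $\Psi=1$, so the negative gradient of $\hat F$ in this level is

$$
f=\mathrm D\Pi(y)^\top p-\nabla Q(y)+\frac{\ell'}\ell\nabla_y\Big[\Psi(y)\big(5+\langle P(y),\Pi(y')\rangle\big)\Big],\qquad\|p-a\|\le\tfrac1{10}.
$$

The last term is absent at the final level. Its radial component is nonnegative, and is zero when $\|y\|\ge2$. There are five cases.

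- If $\|y\|<1$, then $f=p$ and $\|f\|\ge0.9$.
- If $\|y\|\ge3$, then $\langle f,\hat y\rangle\le1.1-2$.
- If $1\le\|y\|\le2$ and $\theta\le\pi/4$, then $\langle f,\hat y\rangle\ge\cos\theta-0.1\ge0.6$.
- If $1\le\|y\|<3$ and $\pi/4<\theta\le\pi/2$, let $\tau$ be the unit vector along $a-\langle a,\hat y\rangle\hat y$. Here $P$ is locally constant, and $\Psi$ has nonnegative derivative along $\tau$. Thus $\langle f,\tau\rangle\ge\sin\theta-0.1\ge0.6$.
- If $1\le\|y\|<3$ and $\theta>\pi/2$, then $f=p-\nabla Q(y)$ and $\langle f,a\rangle\ge0.9$.

At every remaining point, $\Psi(y)=1$. ∎

Choose $\lambda^2=c\min\{q^2\kappa_s^2,A/H\}$ in (12), with $c$ a small universal constant. The dissimilarity and gap constraints then hold, and Lemmas 4 and 5 give (5). ∎

## Appendix C: Proof of Theorem 3

Let $\Phi$ denote the client drift terms in (6), and put $\Lambda=\log(2+\min\{C,A/v\})$. Note that $\Phi\ge\min\{A,u^2\}$. Replacing $\kappa_s$ by $\kappa$ in the last term of (6) therefore changes $R$ by at most a factor of two.

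### C.1 Upper Bound

Take $h$ to be the minimum of the following five numbers:

- $h_1=I/2$.
- $h_2=\sqrt{A/v}$.
- $h_3=\sqrt A/(8s)$ if $A\le s^2$, and $\infty$ otherwise.
- $h_4=(A/u^2)^{1/3}$ if $A\le u^2$, and $\frac1{16}\log(2+A/u^2)$ otherwise.
- $h_5=\frac18\max\{1/q,\Lambda\}$ if $q^2\kappa^2>A/(1/q+\Lambda)$, and $\infty$ otherwise.

Each $A/h_j$ is $\mathcal O(R)$. So are $hv$ and $s^2\min\{h,1\}$.

Next, $e^{4h}D^2=u^2h^2e^{6h}\lesssim\Phi$. This is immediate if $A\le u^2$. Otherwise it follows from

$$
u^2h^2e^{6h}\le u^2e^{8h}\le u^2\sqrt{2+A/u^2}\lesssim A/\log(2+A/u^2).
$$

It remains to bound the last term of (3) when $qh>1/8$. If $h_5=\infty$, use $q^2\kappa^2\lesssim R$. Otherwise $1\le1/q<\Lambda$ and $h\le\Lambda/8$. Moreover $A>s^2$, because $h_3\ge h>1/8$. Hence

$$
\frac{e^{4h}\kappa^2}{C^2}\le\frac{\sqrt{2+C}\,\kappa^2}{C^2}\lesssim\frac{\kappa^2}{C\Lambda}\le s^2\le R .
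$$

Since $\Lambda>1$ implies $A/v>e-2$, we also have $e^{4h}v\le v\sqrt{2+A/v}\lesssim A/\Lambda\lesssim R$. Thus $\mathcal E\lesssim R$.

Finally, apply Gronwall to (8) over all $TI$ steps, using $\|\nabla F(w^0)\|^2\le2\gamma\Delta$. As $\eta\to0$, all iterates tend to $w^0$ in $L^2$, uniformly over the class. Therefore $\inf_\eta\mathcal E^*(\eta)\le2\gamma\Delta$.

### C.2 Lower Bound

If $\eta>2/\gamma$, the common loss $\gamma x^2/2$ with initial gap $\Delta$ gives $\mathcal E\ge2\gamma\Delta$. Assume from now on that $\eta\le2/\gamma$. All instances below start at zero.

**Lemma 6.** *(a) $\mathcal E^*(\eta)\ge\gamma\Delta/(hT+1/2)$. If $hT\ge1$, then $\mathcal E^*(\eta)$ is also at least a constant times each of (b) $hv$, (c) $s^2\min\{h,1\}$, and (d) $u^2\min\{h,1\}^2$.*

*Proof.* (a) Use a common loss with slope $-\varepsilon$ up to the point $\eta TI\varepsilon$. Beyond that point, let the slope rise to zero at rate $\gamma$. Its gap is $\varepsilon^2(hT+1/2)/\gamma$, and $\mathcal E=\varepsilon^2$.

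For the other parts, put $g=\gamma/4$ and $a=1-\eta g\in[1/2,1)$. Let $\epsilon_k=1$ for $\lfloor K/2\rfloor$ clients, $\epsilon_k=-1$ for as many others, and $\epsilon_k=0$ for any remaining client.

(b) Place $gx^2/2$ on the side with larger noise, and use Gaussian noise of the maximal allowed variance. On either side, the averaged iterate follows the same linear recursion. After $n\ge TI/2$ steps, its expected squared gradient is at least

$$
g^2\eta^2\frac{\sigma^2}{2B}\sum_{j<n}a^{2j}\gtrsim hv.
$$

(c) Place $F_k=gx^2/2+\kappa'\epsilon_kx$ on the side with larger dissimilarity $\kappa'$, without noise. The cohort means $\bar\epsilon_t$ are independent and centered, with variance at least $2q/(3C)$. We have

$$
g\bar x^{t,i}=-\kappa'\Big[(1-a^i)\bar\epsilon_t+a^i(1-a^I)\sum_{l<t}a^{I(t-1-l)}\bar\epsilon_l\Big].
$$

If $h\ge1$ and $i\ge I/2$, the first coefficient is bounded below by a constant. If $h\le1$ and $t\ge T/2$, the squares of the other coefficients sum to

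$$
a^{2i}\,\frac{(1-a^I)(1-a^{2It})}{1+a^I}\gtrsim h
$$

for every $i$, including $i=0$.

(d) On the client side take $F_k=\frac g4(x^2+x_+^2)+\kappa_c\epsilon_kx$, with Gaussian noise of variance $\sigma_c^2/b$. Then $F'(x)=\frac{3g}4x+\frac g4|x|$. Index all iterations by $n$, and set $m_n=-\mathbb E\bar x^n$ and $f_n=\mathbb E\,C^{-1}\sum_k|x_k^n|$. With $\alpha=3\eta g/4$,

$$
m_{n+1}=(1-\alpha)m_n+\frac\alpha3f_n,\qquad\sum_{n<TI}m_n=\frac13\sum_{j<TI}f_j\big(1-(1-\alpha)^{TI-1-j}\big).\tag{15}
$$

Within a round, let $\delta^i=x_k^i-x_l^i$ for a uniform pair of distinct cohort members. Take $L=\min\{\lfloor I/2\rfloor,\lfloor1/(\eta g)\rfloor\}\ge1$. Over $L$ steps, the linear terms and noise contribute

$$
-\eta\big[L\kappa_c(\epsilon_k-\epsilon_l)+\mathcal N(0,2L\sigma_c^2/b)\big]
$$

to $\delta$. The expected absolute value of this contribution is $\gtrsim\eta Lu$. Therefore

$$
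\eta Lu\lesssim\mathbb E|\delta^j|+\mathbb E|\delta^{j+L}|+\eta g\sum_{i=j}^{j+L-1}\mathbb E|\delta^i| .
$$

Sum over $0\le j<I-L$ and use $\eta gL\le1$. Since $f_n\ge\mathbb E|\delta^i|/2$ at the corresponding iteration, the mean of $f_n$ in every round is $\gtrsim u\min\{h,1\}/\gamma$.

In the first $\lfloor T/2\rfloor$ rounds, the weights in (15) are bounded below because $hT\ge1$. Now use $|F'(x)|\ge g|x|/2$ and Jensen's inequality. ∎

The remaining instances use (12), which also multiplies noise by $\lambda$. Their normalized learning rate is $\hat\eta=\eta\gamma/L_0\le1$. We count one iteration as time $\hat\eta$, so a round lasts $\hat h=h/L_0\le I$. The constant $M$ below is universal and sufficiently large.

A *clock* is a noiseless coordinate $z$ whose common loss has slope $-1/\hat h$ up to $T$ and becomes flat by $T+1$. Its gap is $\mathcal O(T/\hat h)$. It satisfies $z=t+i/I$ at iteration $(t,i)$, so the noise law can depend on $(t,i)$ through $z$. Noise is zero wherever it is not specified.

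**Lemma 7.** *If $0<u^2\le A$ and $h\ge M\log(2+A/u^2)$, then $\mathcal E^*(\eta)\gtrsim A$.*

*Proof.* Set $\lambda^2=cA$ for a small constant $c$, and let $r=\min\{0.01,u/(2\lambda)\}$. Then $\hat h$ exceeds a large multiple of $\log(1/r)$. It suffices to construct a normalized instance with gap $\mathcal O(T)$ and error $\Omega(1)$.

*Suppose $\kappa_c\ge u/2$.* Let $\mathbb Z_k$ be the even integers for $\lceil K/2\rceil$ clients and the odd integers for the others. On the client side, define

$$
-\hat F_k'(x)=\min\{\operatorname{dist}(x,\mathbb Z_k),\ \operatorname{dist}(x,\mathbb Z)+r,\ (2T+2-x)_+\}.
$$

The smoothness is at most $1$, the dissimilarity is at most $r$, and the gap is at most $2T+2$.

A client moves to the right and never crosses $\mathbb Z_k$, so all iterates stay in $[0,2T]$. At distance at least $0.01$ from $\mathbb Z_k$, its speed is at least $\min\{0.01,\operatorname{dist}(x,\mathbb Z)+r\}$. It therefore spends time $\mathcal O(\log(1/r))$ there in each round. For at least half of the round, both types of client are within $0.01$ of their own lattices.

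If the round starts in $[j,j+1)$, one type is then near $j+1$, and the other is near $j$ or $j+2$. Let $f$ be the fraction of even clients in the cohort. At these iterations,

$$
|\hat F'(\bar x)|\ge\operatorname{dist}(\bar x,\mathbb Z)\ge f(1-f)-0.01 .
$$

The claim follows from $\mathbb Ef(1-f)\ge1/8$.

*Suppose $\sigma_c/\sqrt{bI}\ge u/2$.* Use a clock and client-side coordinates $x_0,\dots,x_{T-1}$. Their common loss is $\sum_tW(x_t)$, where $W'(x)=-(\min\{x,1-x\})_+$.

In round $t$, while $i<I/4$ and its copy of $x_t$ is zero, a client has noise $\pm r/\hat\eta$ in that coordinate, with probability $1/(2I)$ for each sign. The rescaled variance is $\lambda^2r^2I/\hat h^2\le\sigma_c^2/b$.

Clients independently jump to $+r$ with a common probability in $[0.1,0.5]$. For $i\ge I/2$, those clients lie in $[0.99,1]$, while the others lie in $\{0,-r\}$. If $f$ is the fraction that jumped to $+r$, then $|W'(\bar x_t)|\ge f(1-f)-0.01$. Since $C\ge2$, we have $\mathbb Ef(1-f)\ge0.045$. ∎

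**Lemma 8.** *Suppose $q,v,\kappa_s>0$ and $\sigma_s\ge\sigma_c$. Put $H_v=1/q+\log(2+A/v)$ and $\varepsilon^2=\min\{q^2\kappa_s^2,A/H_v\}$. If $h\ge MH_v$, then $\mathcal E^*(\eta)\gtrsim\varepsilon^2$.*

*Proof.* Set $\lambda=c\varepsilon/q$ and $r=\min\{1/4,\sqrt v/\lambda\}$. Then $\log(1/r)\lesssim H_v$.

All variables are on the server. They are a clock $z$, a scalar $\zeta$, and, for each round, a vector $o_t\in\mathbb R^K$ and a vector $y_t$ indexed by cohorts. Let $\beta(x)=1-\chi(2|x|)$ and $W'(x)=-(\min\{x,q,1-x\})_+$. Apart from the clock term, the loss is

$$
\hat F_k=\sum_tW(\|y_t\|)+\sin\zeta\sum_t\beta\big(5(z-t-0.7)\big)\sum_{S\not\ni k}\beta\big(2\|y_t-\mathbf e_S\|\big).\tag{16}
$$

The products of bumps have disjoint supports, so the smoothness and dissimilarity are $\mathcal O(1)$. Each $W$ varies by at most $q$. The client average of the second term has absolute value at most $q$. The gap is thus $\mathcal O(qT)$, and the rescaled gap and dissimilarity are admissible for small $c$.

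At iteration $(t,0)$, client $k$ has arbitrarily small symmetric noise along $\mathbf e_k$ in $o_t$. From then on, the support of $o_t$ is the cohort $S$.

For $1\le i\le I/4$, while $y_t=0$, each client has noise $\pm(Cr/\hat\eta)\mathbf e_S$ in $y_t$, with probability $1/(2CI)$ for each sign. The oracle reads $S$ from $o_t$. The rescaled variance is $\lambda^2r^2CI/\hat h^2\le vCI/2\le\sigma_s^2/b$.

On every outcome, $y_t$ stays on $\mathbb R\mathbf e_S$. The second term of (16) therefore vanishes near the iterate for each participating client, and $\zeta$ remains zero.

With probability at least $3/64$, exactly one of the $C\lfloor I/4\rfloor$ potential draws is nonzero, and it moves $y_t$ to $r\mathbf e_S$. The coefficient of $\mathbf e_S$ then enters $[3/4,1]$ within time $\mathcal O(1/q+\log(1/r))\le\hat h/4$ and stays there. On this event, $\partial_\zeta\hat F=q$ whenever $0.6\le i/I\le0.8$. Hence $\mathcal E\gtrsim\lambda^2q^2\gtrsim\varepsilon^2$. ∎

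We now combine the instances. If $hT<1$, Lemma 6(a) gives $\mathcal E^*(\eta)\gtrsim\gamma\Delta$. Otherwise,

$$
\mathcal E^*(\eta)\gtrsim A/h+hv+s^2\min\{h,1\}+u^2\min\{h,1\}^2 .
$$

Since $h\le2I$, this dominates $A/I$. Balancing $A/h$ against each other term shows that it also dominates $\sqrt{Av}$, $\min\{s\sqrt A,s^2\}$ and $\min\{(Au)^{2/3},u^2\}$.

If $u^2\ge A$, the last quantity is $\gtrsim\Phi$. If $0<u^2<A$, then $\Phi\asymp A/\log(2+A/u^2)$. In that case use $A/h$ below the threshold of Lemma 7, and the lemma above it.

The overfitting term in (6) is at most

$$
\min\{q^2\kappa_s^2,A/H\}+\min\{q^2\kappa_s^2,A/H_v\}.
$$

Theorem 2 accounts for the first summand. If $\sigma_c\ge\sigma_s$, then $v\le u^2$, so the second is at most $\Phi$. Otherwise use $A/h$ below the threshold of Lemma 8, and the lemma above it. Thus $\mathcal E^*(\eta)$ dominates every term of $R$. ∎

## Appendix D: Proof of Theorem 4

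We treat the delayed client-side update as a perturbation, in the manner of [22]. Let $\omega=v+\kappa^2/C$. Assume $h\le J/16$ and $h_c\le c$, where $c$ is a small universal constant.

Fix round $t$ and put $D_t=\gamma_c\max_{i\le I}\|\bar w^{t,i}-w^t\|_{L^2}$. Stage $j$ obeys (8) with $S=\mathcal G_j$ and $\|r^i\|_{L^2}\le D_t$. Its group is independent of its starting point. Lemma 2 therefore applies with $(I,h,v,\varsigma^2)$ replaced by $(I/J,\,h/J,\,Jv,\,J\kappa^2/C)$.

Let $G_j,Z_j$ be the corresponding quantities, and set $\bar G_t^2=J^{-1}\sum_jG_j^2$. We obtain

$$
Z_j^2\lesssim G_j^2+h\omega+D_t^2,\qquad\mathbb EF(w^{t+1})-\mathbb EF(w^t)\le\eta I\big(-\tfrac14\bar G_t^2+3h\omega+\tfrac54D_t^2\big).\tag{17}
$$

To bound $D_t$, decompose each direction as in the proof of Lemma 2. The group biases at the stage starting points are martingale differences. Each has weight at most $\eta I/J$ and second moment at most $J\kappa^2/C$. Their contribution to any partial displacement thus has second moment at most $\eta^2I^2\kappa^2/C$.

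The noise contributes at most $\eta^2I^2v$. Applying Cauchy–Schwarz to the other terms gives

$$
D_t^2\lesssim h_c^2\Big(\bar G_t^2+\omega+\frac1J\sum_jZ_j^2+D_t^2\Big)\lesssim h_c^2\big(\bar G_t^2+(1+h)\omega+D_t^2\big).
$$

Since $h_c^2\le\min\{1,h\}$, a sufficiently small $c$ yields $D_t^2\le\bar G_t^2/10+\mathcal O(h\omega)$.

Summing (17) now gives $T^{-1}\sum_t\bar G_t^2\lesssim A/h+h\omega$. Within stage $j$, the expected squared gradient is at most $2G_j^2+2Z_j^2$, so $\mathcal E$ obeys the same bound. The choice $h=\min\{J/16,\ c\gamma/\gamma_c,\ \sqrt{A/\omega}\}$ proves (7). ∎
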